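\documentclass[preprint,11pt]{elsarticle}
\usepackage{amssymb,amsthm,amsmath,framed,fullpage}

\newcommand{\mincov}{{\sf mincov}}
\newcommand{\maxcov}{{\sf maxcov}}
\newcommand{\cov}{{\sf cov}}
\newcommand{\lch}{{\sf left}}
\newcommand{\rch}{{\sf right}}
\newcommand{\val}{{\sf val}}
\newcommand{\OPT}{\mathtt{OPT}}
\newcommand{\QP}{\mathrm{DTIME}(n^{O(\log^2 n)})}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{problem}{Problem}

\begin{document}

\begin{frontmatter}

\title{Pruning paired reads: tight logarithmic quasi-NP-hardness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
When every job occupies one fixed interval, max-flows decide whether some subset of the jobs keeps between $t$ and $k$ machines busy at all times. We study the variant in which every job occupies two intervals of arbitrary lengths, which models the pruning of paired DNA reads. We show that, for some constant $c>0$ and unless $\mathrm{NP}\subseteq\QP$, no polynomial-time algorithm can select from $n$ pairs a cover of the line with maximum coverage at most $1+c\log n$, even when some subset covers every position exactly once. This matches, up to a constant factor, the known $O(\log n)$-approximation for arbitrary sets. Every constant ratio is NP-hard to achieve. Both bounds extend to minimum-membership covers by nearly square axis-parallel rectangles. For maximizing the minimum coverage while keeping the maximum coverage at most $k$, we give a polynomial-time algorithm with additive loss $O(\log n)$. Under the same quasi-polynomial assumption, this loss is optimal up to a constant factor.
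\end{abstract}

\begin{keyword}
Interval scheduling \sep read pruning \sep paired reads \sep minimum membership set cover \sep hardness of approximation
\end{keyword}

\end{frontmatter}

\section{Introduction}

In interval scheduling, the time at which a job runs is fixed, and one only decides which jobs to accept and where to execute them. On identical machines many such problems are solvable by network flows. This holds for maximizing the profit of the accepted jobs~\cite{AS87}; see the survey~\cite{KLPS07} for other variants. M\"akinen, Staneva, Tomescu and Valenzuela~\cite{MSTV15} showed that it also holds for selecting jobs so that the number of busy machines, called the \emph{coverage}, always lies between two given bounds. Jobs that occupy several disjoint intervals are harder to handle. Still, with two intervals per job, the maximum profit on one machine can be approximated within a constant factor~\cite{BHNSS06}.

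In this paper we study bounded coverage with two intervals per job. The most basic task is to cover every position while minimizing the maximum coverage. For arbitrary sets this is \emph{minimum membership set cover}. Kuhn \emph{et al.}~\cite{KRWWZ05} gave an $O(\log N)$-approximation on $N$ points, and derived a matching lower bound from the hardness of set cover. That derivation says little about pairs of intervals, for which set cover has a 2-approximation: cover the line optimally by single intervals and take their pairs. The best earlier lower bound that we know for pairs is $\Omega(\log\log n)$. It follows from the hardness of discrete machine minimization, proved by Chuzhoy and Naor~\cite{CN06} under the assumption $\mathrm{NP}\not\subseteq\mathrm{DTIME}(n^{O(\log\log\log n)})$.

Under the stronger assumption $\mathrm{NP}\not\subseteq\QP$, we prove the tight bound $\Omega(\log n)$, already for instances with optimum 1. Thus, when their lengths are unrestricted, two intervals are as hard as arbitrary sets, up to a constant factor in the ratio. The same bound follows for axis-parallel rectangles that are arbitrarily close to unit squares. For unit squares, ratios below 2 are NP-hard~\cite{EL08}, but a constant ratio is achievable~\cite{BLSX23}.

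The paper is organized as follows. Sec.~\ref{sec:pruning} describes the application to sequencing and defines the problems. Sec.~\ref{sec:reduction} presents a reduction from two-prover games. Sec.~\ref{sec:soundness} shows that it creates a gap of $1$ versus $K$, and derives the lower bounds. Sec.~\ref{sec:algorithm} gives an algorithm for maximizing the minimum coverage with additive loss $O(\log\min(n,L))$, where $L\geq2$ bounds the interval lengths.

\section{Paired reads, read pruning and interval scheduling\label{sec:pruning}}

The haplotype phasing algorithm WhatsHap~\cite{PMP15} takes time exponential in the maximum number of reads covering a position of the genome. The reads are therefore pruned first, in practice by a heuristic~\cite{FM16}. The formulation in~\cite{MSTV15} asks for a pruning that leaves the worst-covered position as well covered as possible, and it treats a read as one interval. Many sequencing protocols, however, report two separate pieces of the same molecule. The pieces should be kept or discarded together, because their link is what relates distant variants.

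Formally, the \emph{positions} are the integers in $[0,N)$. A \emph{paired read} is a set $[s,f)\cup[s',f')$ of positions, where $0\leq s<f\leq s'<f'\leq N$ are integers. The two intervals are its \emph{segments}. A collection $S$ of reads may contain repetitions. We write $\cov_S(p)$ for the number of reads of $S$ containing $p$, and $\mincov(S)$ and $\maxcov(S)$ for its minimum and maximum over all positions. We call $S$ a \emph{cover} if $\mincov(S)\geq1$, and a \emph{tiling} if $\mincov(S)=\maxcov(S)=1$. Logarithms are in base 2.

\begin{framed}
\begin{problem}[Paired interval scheduling maximizing minimum coverage]\ \newline
\label{prob:prune}
\noindent{\rm\textbf{INPUT.}} A collection $S$ of $n$ paired reads and a positive integer $k$.\\
\noindent{\rm\textbf{TASK.}} Among all $S'\subseteq S$ with $\maxcov(S')\leq k$, find one with the largest $\mincov(S')$.
\end{problem}
\end{framed}

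We denote the optimum of Problem~\ref{prob:prune} by $\OPT$. One may be willing to exceed $k$ in order to leave no position uncovered, which leads to the second problem.

\begin{framed}
\begin{problem}[Paired interval cover minimizing maximum coverage]\ \newline
\label{prob:cover}
\noindent{\rm\textbf{INPUT.}} A cover $S$ consisting of $n$ paired reads.\\
\noindent{\rm\textbf{TASK.}} Among all covers $S'\subseteq S$, find one with the smallest $\maxcov(S')$.
\end{problem}
\end{framed}

By merging consecutive positions that no segment endpoint separates, we may assume $N\leq4n+1$. Hence Problem~\ref{prob:cover} has an $O(\log n)$-approximation by~\cite{KRWWZ05}.

\section{The reduction from two-prover games\label{sec:reduction}}

A \emph{game} $G$ consists of a bipartite graph, whose $m$ vertices are called \emph{questions}, a set $[q]=\{1,\dots,q\}$ of \emph{answers}, and a relation $C_e\subseteq[q]\times[q]$ for every edge $e$. An assignment $\alpha$ of answers to questions is \emph{perfect} if $(\alpha(Q),\alpha(Q'))\in C_e$ for every edge $e=(Q,Q')$.

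In the repeated game $G^\ell$, edges $e_i=(Q_i,Q'_i)$, $1\leq i\leq\ell$, are drawn uniformly and independently. One prover sees $Q_1,\dots,Q_\ell$ and the other sees $Q'_1,\dots,Q'_\ell$. Each returns $\ell$ answers, and they win if for every $i$ their $i$th answers form a pair in $C_{e_i}$. Let $\val(G^\ell)$ be the largest winning probability. Randomized strategies do not increase it.

The reduction relies on one external result. It is the PCP theorem~\cite{ALMSS98,AS98} combined with Raz's parallel repetition theorem~\cite{Raz98}, where $G$ is a constant number of parallel repetitions of the clause--variable game.

\begin{theorem}[\cite{ALMSS98,AS98,Raz98}]
\label{thm:pcp}
There are a constant $q\geq2$ and a polynomial-time algorithm that maps a Boolean formula to a game $G$ with answers $[q]$, as follows. If the formula is satisfiable, then $G$ has a perfect assignment. Otherwise, $\val(G^\ell)\leq64^{-\ell}$ for all $\ell\geq1$.
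\end{theorem}

Fix such a game $G$ and an integer $K\geq2$. Constants in the $O$-notation may depend on $q$.

The idea is the following. Every read carries a claim about a perfect assignment, and has one segment in each half of the line. Given a cover, we inspect reads one by one. If a read belongs to the cover, we continue inside its right segment, where the coverage has grown. If it does not, we continue inside its left segment, where one way of covering has been lost. This two-sided descent is the recursion behind P\'alv\"olgyi's non-2-colorable hypergraphs~\cite{Pal10}; see also~\cite[Sec.~2]{PP16}. Nested intervals encoding the answers of provers appear in~\cite{CN06}, and turning short lists of answers into strategies goes back to Lund and Yannakakis~\cite{LY94}.

The main difficulty is the size. The instance must contain every inspection that we might need, so a logarithmic gap allows only $O(1)$ bits of description per unit of coverage. Naming a single question already takes $\log m$ bits. We therefore inspect many claims at once, using the same question for all of them.

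\paragraph{Transcripts and pointers}
A \emph{transcript} is a finite sequence of pairs $(Q,a)$, where $Q$ is a question and $a\in[q]$. An assignment $\alpha$ \emph{satisfies} it if $\alpha(Q)=a$ for all of its pairs. Two transcripts \emph{conflict} if one contains a pair $(Q,a)$ and the other a pair $(Q',a')$ such that either $Q=Q'$ and $a\neq a'$, or $e=(Q,Q')$ is an edge and $(a,a')\notin C_e$. A perfect assignment never satisfies two conflicting transcripts, and extending transcripts preserves conflicts.

\emph{Pointers} are defined recursively. The symbol $\bot$ is a pointer. If $R$ is a transcript and $c,u$ are pointers, then the triple $r=(R,c,u)$ is a pointer. It has transcript $R$, \emph{left parent} $c$ and \emph{right parent} $u$. Its two \emph{chains} are
\[
\lch(r)=\lch(c)\cup\{r\},\qquad \rch(r)=\rch(u)\cup\{r\},
\]
where $\lch(\bot)=\rch(\bot)=\emptyset$. Triples with equal components are the same pointer.

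\paragraph{Configurations}
A \emph{configuration} $X$ consists of a pointer $u$, called its \emph{base}, and a sequence of \emph{groups} $(c_1,\Lambda_1),\dots,(c_g,\Lambda_g)$. Each $c_i$ is a pointer and each $\Lambda_i$ is a possibly empty list of transcripts. The entries of these lists are the \emph{open} transcripts of $X$, and their number is the \emph{size} $|X|$. Transcripts in lists and chains are always counted with multiplicity. The initial configuration $X_0$ has base $\bot$ and one group, with pointer $\bot$ and a list containing only the empty transcript.

A \emph{marking} $\tau$ of $X$ gives each open transcript one of the marks \emph{skip}, \emph{keep} and \emph{drop}. To \emph{run} $\tau$, take a copy of $X$, set $v:=u$, and go through the open transcripts in order. For each $R\in\Lambda_i$ that is not skipped, \emph{create} the triple $r=(R,c_i,v)$ from the current values of $c_i$ and $v$. Then:
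\begin{itemize}
\item if $R$ is marked keep, set $v:=r$;
\item if $R$ is marked drop, set $c_i:=r$ and delete $R$ from $\Lambda_i$.
\end{itemize}

The following four operations produce new configurations.
\begin{description}
\item[{\sf Refine}$(X,Q)$.] Replace every open transcript $R$ by its $q$ extensions $R\cdot(Q,a)$, $a\in[q]$.
\item[{\sf Test}$(X,\tau)$.] Run $\tau$ on $X$. The result has the groups obtained by the run and the original base.
\item[{\sf Raise}$(X,Z,\tau)$.] Here $X$ and $Z$ must have the same base, and $\tau$ is a marking of $Z$. Every transcript marked keep must conflict with every open transcript of $X$. Run $\tau$ on $Z$. The result has the groups of $X$, and its base is the final value of $v$.
\item[{\sf Merge}$(X,Z)$.] Here $X$ and $Z$ must have the same base, and every open transcript of $X$ must conflict with every open transcript of $Z$. The result has this base, and the groups of $X$ followed by those of $Z$.
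\end{description}
A \emph{script} is a sequence of operations, each applied to $X_0$ or to results of earlier operations. Let $\Delta=\lceil K^{1/3}\rceil$. The \emph{cost} of an operation is $\Delta$ plus the total size of its input configurations. The cost of a script is the sum of the costs of its operations.

\begin{lemma}
\label{lem:invariant}
Every configuration produced by a script has the following properties.
\begin{enumerate}
\item[(i)] Its open transcripts, together with the transcripts in the right chain of its base, pairwise conflict.
\item[(ii)] For each of its groups $(c,\Lambda)$, every perfect assignment satisfies exactly one of the transcripts in $\lch(c)$ and $\Lambda$ taken together.
\end{enumerate}
\end{lemma}

\begin{proof}
Both properties hold for $X_0$. In {\sf Refine}, the extensions of $R$ conflict with each other and inherit the conflicts of $R$. An assignment satisfies exactly one of them if it satisfies $R$, and none otherwise. {\sf Test} only moves transcripts from a list to the left chain of the same group.

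{\sf Raise} and {\sf Merge} leave individual groups unchanged, so they preserve (ii). In {\sf Raise}, the kept transcripts conflict with each other and with the old right chain, by (i) for $Z$. They conflict with the open transcripts of $X$ by the condition of the operation. For {\sf Merge}, (i) follows from its condition and from (i) for $X$ and $Z$.
\end{proof}

\paragraph{The instance}
Let $\beta$ be a constant depending only on $q$, to be fixed in Sec.~\ref{sec:soundness}. Call a script \emph{short} if its cost is at most $\beta K$, and let $\mathcal R$ be the set of all triples created by short scripts. The parents of a triple in $\mathcal R$ lie in $\mathcal R\cup\{\bot\}$. So the left parents define one forest on $\mathcal R$, and the right parents define another.

The line has two halves. The left half has one position for every $r\in\mathcal R$, arranged in preorder of the left forest. The right half has one position for every $r\in\mathcal R$, in preorder of the right forest. Every $r\in\mathcal R$ becomes a \emph{main read}. Its segment in each half consists of the positions of $r$ and of its descendants in the corresponding forest. Consequently,
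\begin{equation}
\label{eq:chains}
\begin{gathered}
\text{the main reads covering the left position of $r$ are those in $\lch(r)$,}\\
\text{and the main reads covering its right position are those in $\rch(r)$.}
\end{gathered}
\end{equation}

If a short script produces a configuration having a group $(c,\Lambda)$ with $\Lambda$ empty, we declare the left position of $c$ \emph{mandatory}. Here $c\in\mathcal R$, since a list becomes empty only by a drop. All other positions introduced so far are \emph{optional}.

For every optional position $p$, append a new position $y$ to the half containing $p$, and two new adjacent positions $z,z'$ to the other half. Add the three \emph{filler} reads
\[
\{p\}\cup\{z\},\qquad \{y\}\cup\{z'\},\qquad \{y\}\cup\{z,z'\}.
\]
The first two cover each of $p,y,z,z'$ once. The third covers each of $y,z,z'$ once and avoids $p$. The main and filler reads form the instance $S_{G,K}$. It is a cover, and each of its reads has one segment in each half.

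\begin{lemma}
\label{lem:size}
The instance $S_{G,K}$ can be constructed in time $2^{O(K)}m^{O(K^{2/3})}$. If $G$ has a perfect assignment, then $S_{G,K}$ contains a tiling.
\end{lemma}

\begin{proof}
A short script has at most $\beta K/\Delta=O(K^{2/3})$ operations. The type of an operation, the indices of its inputs and its question take $O(\log(mK))$ bits. A marking takes two bits per open transcript of an input, and the number of these is determined by the preceding operations. So a short script is encoded by $O(K+K^{2/3}\log m)$ bits. We enumerate all encodings and execute the legal short scripts. Each takes time $2^{O(K)}m^{O(1)}$ and creates at most $\beta K$ triples. Every triple is stored once, with references to its parents, so equal triples are recognized by a table lookup.

Let $\alpha$ be perfect, and select the main reads whose transcripts it satisfies. Suppose $r$ was created by a run on a configuration with base $u$, from its group $(c,\Lambda)$. The transcripts of $\lch(r)$ are those of $\lch(c)$ and some entries of $\Lambda$. The transcripts of $\rch(r)$ are those of $\rch(u)$ and some open transcripts. By Lemma~\ref{lem:invariant} and~\eqref{eq:chains}, both positions of $r$ are covered at most once. By Lemma~\ref{lem:invariant}(ii), every mandatory position is covered exactly once. Filler reads now complete the selection to a tiling.
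\end{proof}

\section{Excluding covers of small maximum coverage\label{sec:soundness}}

Assume now that $\val(G^\ell)\leq64^{-\ell}$ for all $\ell\geq1$, and fix $S'\subseteq S_{G,K}$ with $\maxcov(S')\leq K$. We construct a script of cost $O(K)$ that exhibits a position not covered by $S'$. The hidden constants in this construction depend neither on $\beta$ nor on $S'$.

Call a triple \emph{chosen} if it is a main read in $S'$. In particular, triples outside $\mathcal R$ are not chosen. A configuration $X$ with base $u$, produced by a script of any cost, is \emph{faithful} if all triples in $\rch(u)$ are chosen and, for every group $(c,\Lambda)$, no triple in $\lch(c)$ is chosen. Its \emph{height} is $h(X)=|\rch(u)|$.

For a set $D$ of open transcripts of $X$, define the marking $\tau_D$ in the course of its run. It skips the transcripts outside $D$. It keeps a transcript of $D$ if the triple created for it is chosen, and drops it otherwise. We use only such markings. With them, all four operations take faithful configurations to faithful ones.

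A faithful configuration $X$ is \emph{solid} if, for every $D$, the marking $\tau_D$ drops at most $|X|/16$ transcripts. Let $D$ consist of all open transcripts of a solid $X$. The run of $\tau_D$ ends at a pointer whose right chain consists of at least $h(X)+\frac{15}{16}|X|$ triples, all chosen. By~\eqref{eq:chains}, this number is at most $K$. Hence
\begin{equation}
\label{eq:solid}
h(X)\leq K\quad\text{and}\quad|X|\leq2K\qquad\text{for every solid $X$.}
\end{equation}

To \emph{clean} a faithful configuration $X$, repeat the following while it is not solid: take the lexicographically first $D$ for which $\tau_D$ drops more than $|X|/16$ transcripts, and replace $X$ by ${\sf Test}(X,\tau_D)$. Cleaning preserves the base and the number of groups, and adds no open transcripts. The sizes decrease geometrically, so cleaning a configuration of size $|X|=O(K)$ costs $O(|X|+\Delta\log K)$.

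For solid $X$, let $X[Q]$ be the result of cleaning ${\sf Refine}(X,Q)$. It is solid, and it is derived from $X$ at cost $O(|X|+\Delta\log K)$. We abbreviate $X[Q_1]\cdots[Q_i]$ to $X[Q_1,\dots,Q_i]$. Once $X$ and $S'$ are fixed, this configuration depends only on $Q_1,\dots,Q_i$, so a prover can use it in a strategy.

Put $W=\sqrt K$, and note that $\Delta\log^2K=O(W)$. The next two lemmas treat sizes above and below $W$.

\begin{lemma}
\label{lem:large}
Let $X$ be solid with $|X|\geq W$. At cost $O(|X|)$ one can derive from $X$ a solid configuration $Y$ with the same number of groups, such that either
\begin{enumerate}
\item[(a)] $h(Y)=h(X)$ and $|Y|\geq2|X|$, or
\item[(b)] $h(Y)\geq h(X)+|X|/8$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\nu=|X|$. If $|X[Q]|\geq2\nu$ for some question $Q$, then $Y=X[Q]$ satisfies (a). So assume that $|X[Q]|<2\nu$ for all $Q$.

We will find a question $Q$, a configuration $Z$ equal to $X$ or to some $X[Q']$, and a set $D$ of at least $\nu/4$ open transcripts of $Z$, each conflicting with every open transcript of $X[Q]$. This suffices. Indeed, $Z$ is solid and $|Z|\leq2\nu$, so $\tau_D$ drops at most $\nu/8$ transcripts and keeps at least $\nu/8$. Cleaning ${\sf Raise}(X[Q],Z,\tau_D)$ gives a configuration satisfying (b), at total cost $O(\nu+\Delta\log K)=O(\nu)$.

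For an open transcript $R$ of $X$, let $A_Q(R)$ be the set of answers $a$ for which the extension $R\cdot(Q,a)$ is still open in $X[Q]$. Then $\sum_R|A_Q(R)|<2\nu$. By Lemma~\ref{lem:invariant}(i), $R$ conflicts with all extensions of the other open transcripts of $X$. Therefore, if for some $Q$ at least $\nu/4$ transcripts $R$ have $A_Q(R)=\emptyset$, we can take these as $D$, with $Z=X$.

Suppose there is no such $Q$. Call $R$ \emph{eligible} for an edge $e=(Q,Q')$ if $|A_Q(R)|\leq8$ and $A_{Q'}(R)\neq\emptyset$. Each of the two conditions fails for fewer than $\nu/4$ transcripts, so every edge has at least $\nu/2$ eligible ones. Call an eligible $R$ \emph{matched} on $e$ if $(a,\min A_{Q'}(R))\in C_e$ for some $a\in A_Q(R)$.

Fix $R$ and consider this strategy for $G$. The first prover answers $Q$ by a uniformly random element of $A_Q(R)$. The second answers $Q'$ by $\min A_{Q'}(R)$. A prover whose set is empty answers arbitrarily. On an edge where $R$ is matched, they win with probability at least $1/8$. Since $\val(G)\leq1/64$, the transcript $R$ is matched on at most a $1/8$ fraction of the edges.

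By averaging, some edge $e=(Q,Q')$ has at most $\nu/8$ matched transcripts. Take $Z=X[Q']$, and let $D$ consist of the extensions $R\cdot(Q',\min A_{Q'}(R))$ of the eligible unmatched transcripts $R$. Then $|D|\geq3\nu/8$. Such an extension conflicts with the open extensions of the same $R$ in $X[Q]$, because $R$ is unmatched. It conflicts with all other open transcripts of $X[Q]$, because $R$ does.
\end{proof}

\begin{lemma}
\label{lem:small}
Let $X$ be solid with $|X|<W$. One can derive from $X$ a solid configuration $Y$ with $h(Y)=h(X)$, such that either
\begin{enumerate}
\item[(a)] $Y$ has as many groups as $X$, $|Y|\geq2W$, and the cost is $O(|Y|)$, or
\item[(b)] $Y$ has twice as many groups as $X$, and the cost is $O(K^{3/4})$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\ell=\lceil\log_4W\rceil\geq1$. Suppose that $|X[Q_1,\dots,Q_i]|\geq2^iW$ for some sequence of $i\leq\ell$ questions. Take a shortest such sequence, and let $Y=X[Q_1,\dots,Q_i]$. Then $i\geq1$, and for $j<i$ the configuration after $j$ questions has size less than $2^jW$. So the cost is
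\[
O\Big(\sum_{j<i}\big(2^jW+\Delta\log K\big)\Big)=O(2^iW+\Delta\log^2K)=O(|Y|),
\]
and (a) holds.

Otherwise, every $X[Q_1,\dots,Q_\ell]$ has size less than $2^\ell W$. By the same sum, it is derived at cost $O(2^\ell W)$, which is $O(K^{3/4})$ because $2^\ell\leq2\sqrt W$. We claim that there are edges $(Q_1,Q'_1),\dots,(Q_\ell,Q'_\ell)$ for which every open transcript of $Z=X[Q_1,\dots,Q_\ell]$ conflicts with every open transcript of $Z'=X[Q'_1,\dots,Q'_\ell]$.

If not, consider the following strategy for $G^\ell$. Each prover forms the configuration given by its own questions, picks an open transcript uniformly at random, and returns the last $\ell$ answers in it. They win whenever their transcripts do not conflict. For every sequence of edges at least one such pair of transcripts exists, so they win with probability greater than $(2^\ell W)^{-2}$. Since $W\leq4^\ell$, this quantity is at least $64^{-\ell}$, a contradiction.

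Cleaning ${\sf Merge}(Z,Z')$ now gives (b).
\end{proof}

\begin{theorem}
\label{thm:main}
Given a Boolean formula $\varphi$ of size $M$ and an integer $K\geq2$, one can construct in time $2^{O(K)}M^{O(K^{2/3})}$ a cover $S$ by paired reads with the following properties. If $\varphi$ is satisfiable, then $S$ contains a tiling. Otherwise, every cover $S'\subseteq S$ has $\maxcov(S')>K$.
\end{theorem}

\begin{proof}
Apply Theorem~\ref{thm:pcp} and let $S=S_{G,K}$. Lemma~\ref{lem:size} gives the running time and the satisfiable case.

Let $\varphi$ be unsatisfiable and let $\maxcov(S')\leq K$. Clean $X_0$, and then repeatedly apply Lemma~\ref{lem:large} or Lemma~\ref{lem:small}, according to the size of the current configuration. Call a step a \emph{split} if it falls under Lemma~\ref{lem:small}(b). We stop after $s=\lceil\log(2K+1)\rceil$ splits. Consider the potential
\[
\Phi(X)=16\,h(X)+|X|,
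\]
which lies between $0$ and $18K$ by~\eqref{eq:solid}. In a step from $X$ to $Y$ it changes as follows.
\begin{itemize}
\item In both cases of Lemma~\ref{lem:large}, it increases by at least $|X|\geq W$.
\item In Lemma~\ref{lem:small}(a), it increases by at least $|Y|/2\geq W$.
\item In a split, it decreases by less than $W$.
\end{itemize}
As $\Phi$ is bounded, the process reaches its $s$th split. Each step other than a split costs at most a constant times its increase of $\Phi$, and these increases sum to at most $18K+sW$. The whole script therefore costs
\[
O(K+sW+sK^{3/4})=O(K).
\]
The constant here depends only on $q$. We take $\beta$ to be an integer at least this large, so the script is short.

The final configuration is solid and has $2^s>2K$ groups. By~\eqref{eq:solid} it has at most $2K$ open transcripts, so some group $(c,\Lambda)$ has an empty list. The left position of $c$ is then mandatory, and only the reads in $\lch(c)$ cover it. None of them is chosen, as the configuration is faithful. Hence $S'$ is not a cover.
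\end{proof}

We obtain the lower bounds by taking $K$ constant or polylogarithmic.

\begin{corollary}
\label{cor:cover}
Problem~\ref{prob:cover} is NP-hard to approximate within any constant ratio. Moreover, there is a constant $c>0$ such that, unless $\mathrm{NP}\subseteq\QP$, it has no polynomial-time $(1+c\log n)$-approximation. Both statements hold even if the ratio is required only on inputs that contain a tiling.
\end{corollary}

\begin{proof}
For constant $K$ the reduction is polynomial. For $K=\lceil\log^3M\rceil$ we have $K^{2/3}\log M\leq K$. Thus the running time and the number $n$ of reads are at most $2^{\gamma K}$, for some constant $\gamma$. With $c=1/(2\gamma)$ we get $1+c\log n\leq K$, so the approximation algorithm would decide satisfiability in time $2^{O(\log^3M)}$.
\end{proof}

\begin{corollary}
\label{cor:prune}
For all constants $K\geq k\geq1$, it is NP-hard to distinguish inputs of Problem~\ref{prob:prune} with $\OPT=k$ from those in which every subset of maximum coverage at most $K$ has minimum coverage $0$. Moreover, there is a constant $c'>0$ such that, unless $\mathrm{NP}\subseteq\QP$, no polynomial-time algorithm for Problem~\ref{prob:prune} always attains minimum coverage at least $\OPT-c'\log n$.
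\end{corollary}

\begin{proof}
We may assume $K\geq2$. Take $k$ copies of every read in Theorem~\ref{thm:main}. A tiling yields coverage exactly $k$ everywhere. Conversely, deleting duplicates from a cover leaves a cover of no larger maximum coverage. This proves the first claim. For the second, take $k=K=\lceil\log^3M\rceil$. Then $\OPT$ is $K$ or $0$, and $n\leq2^{(\gamma+1)K}$. So $c'=1/(2\gamma+2)$ works.
\end{proof}

The next corollary uses the known representation of two intervals by the opposite corners of a rectangle; compare Chan and Grant~\cite{CG14}.

\begin{corollary}
Fix $0<\varepsilon<1/2$. Suppose we are given points in the plane and $n$ axis-parallel rectangles with side lengths in $[1-\varepsilon,1+\varepsilon]$. We must select rectangles covering all the points, while minimizing the largest number of selected rectangles containing one of the points. Both lower bounds of Corollary~\ref{cor:cover} hold for this problem, under the same assumptions.
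\end{corollary}

\begin{proof}
Let $\eta=\varepsilon/N$. Map a position $i$ in the left half of $S_{G,K}$ to $(\eta i,-\eta i)$, and a position $j$ in the right half to $(1+\eta j,1-\eta j)$. Map the read with segments $\{i_1,\dots,i_2\}$ and $\{j_1,\dots,j_2\}$ to
\[
[\eta i_1,\,1+\eta j_2]\times[-\eta i_2,\,1-\eta j_1].
\]
The points in this rectangle are exactly the images of the positions of the read.
\end{proof}

We do not know whether the ratio in Corollary~\ref{cor:cover} can be made logarithmic assuming only $\mathrm P\neq\mathrm{NP}$.

\section{An approximation algorithm with logarithmic additive loss\label{sec:algorithm}}

We finish with an algorithm matching Corollary~\ref{cor:prune}. It uses the linear-algebraic rounding of Beck and Fiala~\cite{BF81}, in the way Bohus~\cite{Boh90} did for the discrepancy of permutations. Merging nearly equal constraints is also a known device; see e.g.~\cite{BKKNP13}. We apply these techniques inside windows, so that the loss is bounded in terms of the segment length alone.

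Let $L$ be the maximum length of a segment. Merging positions as in Sec.~\ref{sec:pruning} does not increase $L$, and makes it at most $4n$. For $x\in[0,1]^S$, let $\cov_x(p)$ be the sum of $x_r$ over the reads $r$ containing $p$. Put $E=6(1+\log L)$.

\begin{lemma}
\label{lem:round}
Given a rational $x\in[0,1]^S$, one can find in polynomial time a subset $S'\subseteq S$ with $|\cov_{S'}(p)-\cov_x(p)|\leq E$ for all positions $p$.
\end{lemma}

\begin{proof}
Cut the line into windows of $L$ positions, the last possibly shorter. The \emph{row} of a position is the set of reads containing it. In every window, list the rows from left to right, preceded by an \emph{extra} row that is empty. A segment meets at most two windows, so it causes at most three changes of membership between consecutive rows. A read therefore causes at most six changes in total.

Initially all rows are \emph{active} and have weight 1. A read is \emph{floating} if $0<x_r<1$. While some read is floating, we perform one of two steps.

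Suppose two consecutive active rows of a window differ in at most six floating reads. We deactivate one, make the other its \emph{parent}, and add its weight to that of the parent. If the first row is the extra one, we deactivate the second. Otherwise we deactivate the lighter one, breaking ties arbitrarily.

If there is no such pair, let $a$ be the number of active rows that are not extra, and let $b$ be the number of floating reads. Each of the $a$ rows differs from the preceding active row in at least seven floating reads. Hence $7a\leq6b$, and so $a<b$. There is thus a nonzero vector, supported on the floating reads, that sums to zero on every active row. We move $x$ along it until another read stops floating.

Each step removes an active row or a floating read, so the process takes polynomial time. The final $x$ is the indicator vector of a set $S'$.

The \emph{error} of a row is the total change in the sum of $x$ over it. It is zero while the row is active. When a row is deactivated, both it and its parent have error zero. From then on, only the at most six floating reads in which they differ can separate their errors, each by at most 1. Along a path of parents the final weights at least double, except in a last step to an extra row. Rows that are not extra have weight at most $L$. So after at most $1+\log L$ steps the path reaches a row that stayed active, and every error is at most $E$ in absolute value.
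\end{proof}

The algorithm first solves the linear program that maximizes $t$ subject to $x\in[0,1]^S$ and $t\leq\cov_x(p)\leq k$ for all $p$. Its optimum satisfies $\OPT\leq t\leq k$. Let $F=\lceil E\rceil$. If $k\leq F$, we return the empty set. Otherwise we multiply $x$ by $1-F/k$, which puts all fractional coverages between $\OPT-F$ and $k-F$, and apply Lemma~\ref{lem:round}. In both cases the maximum coverage is at most $k$, and the minimum coverage is at least $\OPT-2E-1$. This proves the following result.

\begin{theorem}
There is a deterministic polynomial-time algorithm for Problem~\ref{prob:prune} that, on $n$ paired reads with segments of length at most $L$, returns a subset $S'$ with $\maxcov(S')\leq k$ and
\[
\mincov(S')\geq\OPT-12\log\min(L,4n)-13.
\]
\end{theorem}

\end{document}
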